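# Which Maximizer Does Global Particle Filter Stochastic Optimization Select?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The G-PFSO algorithm of Gerber and Douc approximates a sequence of distributions $\tilde\pi_t$ that concentrates on the maximizer of an expected log-likelihood when this maximizer is unique. We determine where $\tilde\pi_t$ concentrates when the model is not identifiable. For every learning rate $t^{-\alpha}$ with $\alpha\in(0,1)$, it selects the maximizers that globally minimize
$$\tfrac12\operatorname{tr}H^{1/2}-\tfrac14\operatorname{tr}(VH^{-1/2}),$$
where $H$ is the curvature of the objective function and $V$ is the covariance of the score. The set of maximizers may be disconnected and singular, and the initial distribution is arbitrary. In a well-specified model the flattest maximizers are selected. In nonlinear least squares the preference reverses, and the sharpest maximizers are selected, once the noise variance exceeds twice its assumed value. For diagonal linear networks the selected solutions minimize a non-convex penalty and are sparse. No selection takes place, even among regular maximizers, when $\alpha>1$.

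## 1 Introduction

### 1.1 Set-up and problem formulation

Consider i.i.d. observations $(Y_t)_{t\ge1}$ in a measurable space $\mathsf Y$ and a family $\{f_\theta,\ \theta\in\Theta\subset\mathbb R^d\}$ of positive functions on $\mathsf Y$. Typically $f_\theta$ is a density, or the exponential of minus a loss. To maximize $\theta\mapsto\mathbb E\log f_\theta(Y_1)$ online, Gerber and Douc (2022) proposed *global particle filter stochastic optimization* (G-PFSO). This is a particle filter for a sequence $(\tilde\pi_t)_{t\geq1}$ that alternates Bayes updates with random perturbations of size $h_t\to0$. Their main theorem states that $\tilde\pi_t$ concentrates on the maximizer, which is assumed to be unique.

Uniqueness fails in many problems for which a global method is attractive. In the mixture example of Gerber and Douc it is obtained by cutting the parameter space in half. When an overparametrized predictor is trained, the set
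$$\Theta_\star=\operatorname*{argmax}_{\theta\in\Theta}\mathbb E\log f_\theta(Y_1)$$
typically has positive dimension and singular points. All its elements give the same function $f_\theta$, so the likelihood never distinguishes between them. We ask whether $\tilde\pi_t$ does and, if so, which of them it prefers.

### 1.2 Contribution of the paper

Let $\Sigma$ be the scale matrix of the perturbations. For $\theta\in\Theta_\star$ put
$$H(\theta)=-\Sigma^{1/2}\{\nabla^2\,\mathbb E\log f_\theta(Y_1)\}\Sigma^{1/2},\qquad V(\theta)=\Sigma^{1/2}\operatorname{Var}\{\nabla\log f_\theta(Y_1)\}\Sigma^{1/2},$$
and, with $H^{-1/2}$ denoting the pseudo-inverse of $H^{1/2}$,
$$R(\theta)=\tfrac12\operatorname{tr}H(\theta)^{1/2}-\tfrac14\operatorname{tr}\{V(\theta)H(\theta)^{-1/2}\}.\tag{1}$$
We prove that, for $h_t=t^{-\alpha}$ with $\alpha\in(0,1)$, the distribution $\tilde\pi_t$ concentrates on
$$\Theta_R=\operatorname*{argmin}_{\theta\in\Theta_\star}R(\theta).$$

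Thus the perturbations, which were introduced for computational reasons, make $\tilde\pi_t$ solve a second optimization problem. It solves this problem globally, across the connected components of $\Theta_\star$. We do not require $\Theta_\star$ to be a manifold or $H$ to have constant rank.

The first term of (1) penalizes curvature, while the second *rewards* noise in the score. If $V=H$, as in a well-specified model, then $R=\frac14\operatorname{tr}H^{1/2}$. If $V=vH$ with $v>2$, then $R$ is a negative multiple of $\operatorname{tr}H^{1/2}$.

### 1.3 Scope of the theoretical analysis

Like the theorem of Gerber and Douc, our result concerns the exact sequence $(\tilde\pi_t)$, not its approximation by a fixed number of particles. It covers their combination of Gaussian and Student's $t$-kernels, as well as purely Gaussian kernels. We assume that $\Theta$ is the closure of a bounded open set, that the model is smooth, and that all maximizers give the same $f_\theta$. Ties between different densities are another matter, since even the Bayesian posterior can then oscillate (Berk, 1966).

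### 1.4 Additional notation and outline of the paper

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $B_r(x)$ for the closed ball. The norm $\|\cdot\|_{C^k}$ is the supremum norm of a function and its derivatives up to order $k$.

Section 2 defines $\tilde\pi_t$ and discusses earlier work. Section 3 states the main result, Section 4 applies it, and Section 5 concludes. The proofs are in Appendix A.

## 2 G-PFSO in non-identifiable models

### 2.1 The sequence $(\tilde\pi_t)_{t\ge1}$

Let $h_t=t^{-\alpha}$, let $\Sigma$ be positive definite and let $\mathcal T\subset\mathbb N$. The kernel $\widetilde M_t(\theta',\cdot)$ is $\mathcal N_d(\theta',h_t^2\Sigma)$ if $t\notin\mathcal T$. If $t\in\mathcal T$ it is the Student distribution $t_{d,\nu}(\theta',h_t^2\Sigma)$, with $\nu$ degrees of freedom. Given a probability measure $\tilde\pi_0$ on $\Theta$, set $\tilde\pi_1(d\theta)\propto f_\theta(Y_1)\tilde\pi_0(d\theta)$ and
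$$\tilde\pi_t(d\theta)\propto \mathbb 1_\Theta(\theta)f_\theta(Y_t)\int\tilde\pi_{t-1}(d\theta')\widetilde M_{t-1}(\theta',d\theta),\qquad t\ge2.$$
We consider two cases.

* **(G)** $\mathcal T=\varnothing$.
* **(S)** $\mathcal T=\{t_0<t_1<\cdots\}$, where $t_p^{\varrho_1}\le t_{p+1}-t_p\le t_p^{\varrho_2}$ for all large $p$ and some $0<\varrho_1\le\varrho_2<\alpha$.

Case (S) includes the schedules in Proposition 2 of Gerber and Douc (2022).

### 2.2 The origin of $R$: an illustrative example

The following steady-state calculation explains (1) and is not used in the proofs. Take $\Theta=\mathbb R$, the model $\mathcal N_1(a\theta,1)$, data $Y_t\sim\mathcal N_1(0,v)$, and Gaussian perturbations of constant size $h$. Then $\tilde\pi_t$ is a Kalman filter whose gain settles at $k\approx|a|h$. Its estimate $\hat\psi$ of $a\theta$ has stationary variance close to $kv/2$, and its predictive distribution is close to $\mathcal N_1(\hat\psi,1+k)$. To first order in $h$, the expected predictive log-loss exceeds that of $f_0$ by
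$$\frac k2-\frac{kv}2+\frac{kv}4\approx h\,\frac{|a|(2-v)}4=hR,$$
since $H=a^2$ and $V=a^2v$.

One therefore expects the mass near a maximizer $\theta$ to be discounted by $\exp\{-R(\theta)\sum_{s\le t}h_s\}$. When $v>2$, the benefit of a wider predictive distribution outweighs the cost of a noisier estimate, and high curvature becomes an advantage.

### 2.3 Related approaches

Artificial parameter dynamics also underlie iterated filtering (Ionides et al., 2015). Chen et al. (2024) extend the consistency theorem of Gerber and Douc to state-space models. Their theory allows several maximizers but, to our knowledge, no existing result for these filters discriminates between them.

The first term of (1) has a deterministic ancestor. It is the ground-state energy of a harmonic oscillator, which decides between wells of equal depth in semiclassical analysis (Simon, 1983). Degenerate wells were studied by Melin (1971) and by Helffer and Sjöstrand (1986). Lorenzi and Pouchol (2020) use semiclassical results to identify the peak, among finitely many, on which the steady state of a selection–mutation equation concentrates. Figueroa Iglesias and Mirrahimi (2021) give small-mutation expansions in periodically fluctuating environments.

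We borrow localization and quadratic approximation from the semiclassical literature. Its spectral arguments do not apply directly here, because $\tilde\pi_t$ is generated by a time-inhomogeneous product of random operators. The randomness also changes the answer, through the second term of (1).

For stochastic gradient descent with label noise, Blanc et al. (2020) identified the trace of the Hessian as an implicit regularizer. Li et al. (2022) proved that the small-step limit is the gradient flow of this trace along a smooth manifold of minimizers. This holds whenever the noise covariance is a positive multiple of the Hessian, so the noise level does not affect the direction of that flow. Xu et al. (2026) analyse a solvable model in which the geometry of the noise affects the sharpness of the selected minimum. In contrast with a flow along a manifold, the selection rule obtained below is global and holds on singular sets.

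## 3 Theoretical analysis of the sequence $(\tilde\pi_t)_{t\ge1}$

### 3.1 Assumptions on the statistical model

**Assumption 1.** There are a measurable $f_\star:\mathsf Y\to(0,\infty)$, a $C^3$ map $\Phi:\mathbb R^d\to\mathbb R^m$ with a zero in $\Theta$, and a measurable $\xi:\mathbb R^d\times\mathsf Y\to\mathbb R^m$ that is $C^3$ in $\theta$, such that
$$\log\frac{f_\theta(y)}{f_\star(y)}=\Phi(\theta)^\top\xi(\theta,y)-\frac12\|\Phi(\theta)\|^2,\qquad(\theta,y)\in\Theta\times\mathsf Y.\tag{2}$$
Moreover, $\mathbb E\,\xi(\theta,Y_1)=0$ for all $\theta$, and the $C^3$ norm of $\xi(\cdot,Y_1)$ on each compact set has moments of all orders.

Under this assumption $\Theta_\star=\Theta\cap\Phi^{-1}(0)$. Representation (2) is a vector analogue of the standard form of Watanabe (2009), and it places no condition on the rank of $\Phi$.

To give sufficient conditions, call a family $\{g_\psi\}$ indexed by an open Euclidean set *smooth* if $\log g_\psi(y)$ is $C^\infty$ in $\psi$ and all $C^k$ norms of $\psi\mapsto\log g_\psi(Y_1)$ on compact sets have moments of all orders.

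**Proposition 1.** *Assumption 1 holds in each of the following situations.*

1. *$f_\theta=g_{\Psi(\theta)}$, where $\{g_\psi\}$ is smooth and $\Psi$ is any $C^\infty$ map defined near $\Theta$. The function $\mathbb E\log g_\psi(Y_1)$ has a unique maximizer $\psi_\star$, its Hessian there is negative definite, and $\psi_\star\in\Psi(\Theta)$.*
2. *$\{f_\theta\}$ is smooth near $\Theta$, and $\Theta_\star$ is a $C^\infty$ submanifold of $\operatorname{int}\Theta$ of codimension $k\geq1$, on which $f_\theta$ does not depend on $\theta$ and $H$ has rank $k$.*

The first situation covers arbitrary smooth overparametrizations of a regular model. With $k=d$, the second covers label switching.

We show in Section A.2 that $R$ is continuous on $\Theta_\star$, even where the rank of $H$ changes. Hence $\Theta_R$ is compact and non-empty.

**Assumption 2.** $\Theta_R\subset\operatorname{int}\Theta$.

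The last assumption is needed only in case (S). It is the central condition of van Erven et al. (2015), and it holds with $\kappa=1$ in every well-specified model.

**Assumption 3.** For some $\kappa\in(0,1]$ we have $\mathbb E\{(f_\theta/f_\star)^\kappa(Y_1)\}\le1$ for all $\theta\in\Theta$.

### 3.2 Main result

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\alpha\in(0,1)$. Let $\tilde\pi_0$ be arbitrary and let $O$ be an open set containing $\Theta_R$.*

1. *In case (G) there is a $c>0$ such that, almost surely, $\tilde\pi_t(\Theta\setminus O)\le\exp(-t^c)$ for all large $t$.*
2. *In case (S), if Assumption 3 holds and $\nu>2/\kappa$, then $\tilde\pi_t(\Theta\setminus O)\to0$ in probability.*

If $\Theta_R$ is a single point, it follows that the mean of $\tilde\pi_t$ and its Polyak–Ruppert average converge to that point. For well-specified models the theorem covers the default choices $\alpha=1/2$ and $\nu\ge5$ of Gerber and Douc.

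The selection is due to the slow decay of $h_t$. The next result shows that the threshold $\alpha=1$ cannot be raised.

**Proposition 2.** *Consider case (G) with $\alpha>1$, in the second situation of Proposition 1. Then $1/\tilde\pi_t(O)$ is bounded in probability as $t\to\infty$, for every open set $O$ that meets $\Theta_\star$.*

## 4 Applications of Theorem 1

### 4.1 Nonlinear least squares

Let $Y=(Z,X)$, where $X$ takes finitely many values $x_i$ with probabilities $p_i>0$. Suppose that $Z\mid X\sim\mathcal N_1(\mu_{\theta_0}(X),\tau_\star^2)$ for some $\theta_0\in\Theta$ and $\tau_\star\ge0$, and that each $\theta\mapsto\mu_\theta(x_i)$ is $C^\infty$. For instance, $\mu_\theta$ may be a neural network with smooth activations. We fit
$$f_\theta(z,x)\propto\exp\big[-\{z-\mu_\theta(x)\}^2/(2\tau^2)\big].$$

Proposition 1 applies with $\Psi(\theta)=(\mu_\theta(x_i))_i$. The Gaussian moment generating function gives Assumption 3 with $\kappa=\min(1,\tau^2/\tau_\star^2)$. Let $\mathsf J_\theta$ be the matrix with rows $\sqrt{p_i}\,\nabla\mu_\theta(x_i)^\top\Sigma^{1/2}$. On $\Theta_\star$ we have $H=\tau^{-2}\mathsf J_\theta^\top\mathsf J_\theta$ and $V=(\tau_\star/\tau)^2H$, so that
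$$R(\theta)=\frac1{4\tau}\Big(2-\frac{\tau_\star^2}{\tau^2}\Big)\|\mathsf J_\theta\|_*.$$

**Corollary 1.** *Under the conditions of Theorem 1, $\tilde\pi_t$ concentrates on the minimizers of $\|\mathsf J_\theta\|_*$ over $\Theta_\star$ if $\tau_\star^2<2\tau^2$, and on its maximizers over $\Theta_\star$ if $\tau_\star^2>2\tau^2$.*

As an example, take $\mu_\theta=\theta(\theta-1)(\theta-3)$, $\theta_0=0$ and $\Theta=[-1,4]$. The maximizers $0,1,3$ have absolute slopes $3,2,6$. By Laplace's method, the posterior under a uniform prior gives them limiting masses $\frac13,\frac12,\frac16$. In contrast, $\tilde\pi_t$ converges to the Dirac mass at $1$ if $\tau_\star^2<2\tau^2$, and to the Dirac mass at $3$ if $\tau_\star^2>2\tau^2$.

### 4.2 Diagonal linear networks

In the same setting let $\theta=(u,v)$ and $\mu_\theta(x)=x^\top(u\odot v)$, where $\odot$ is the entrywise product. Let $\beta_0$ be the true value of $u\odot v$. Let $A$ have rows $\sqrt{p_i}\,x_i^\top$, and suppose that its columns $a_j$ are non-zero and pairwise non-collinear. Denote by $\mathcal B$ the set of solutions of
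$$\text{minimize }\operatorname{tr}\Big(\sum_j|\beta_j|\,a_ja_j^\top\Big)^{1/2}\quad\text{subject to }A\beta=A\beta_0.\tag{3}$$

**Corollary 2.** *The set $\mathcal B$ is finite, and each of its elements has at most $\operatorname{rank}A$ non-zero entries. If $\Sigma=I_d$, $\tau_\star^2<2\tau^2$ and $\Theta$ is a sufficiently large ball centred at $0$, then Assumption 2 holds and*
$$\Theta_R=\{(u,v):\ u\odot v\in\mathcal B,\ |u_j|=|v_j|\text{ for all }j\}.$$

For comparison, gradient descent with label noise leads to a weighted $\ell_1$ penalty in this type of model (Li et al., 2022). The penalty in (3) is non-convex and homogeneous of degree $1/2$.

## 5 Future work and practical recommendations

We have not treated $\alpha=1$ or unbounded parameter spaces, and we do not know whether the condition $\nu>2/\kappa$ is necessary. It is also open how many particles are needed to reproduce the selection made by $\tilde\pi_t$.

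In a non-identifiable model, the shape of $\Sigma$ and the scale of the loss should be regarded as modelling choices, because both can change the limit. With the plain squared loss, which corresponds to $\tau^2=1/2$, the sharpest solutions are preferred as soon as the noise variance exceeds one. A user who wants flat solutions should scale the loss so that $\tau^2>\tau_\star^2/2$.

## A Appendix: Proofs

### A.1 Roadmap

We cut time into blocks of length $K/h$, where $K$ grows slowly. Proposition 3 gives matching upper and lower bounds on the mass produced over one block, simultaneously for all starting points. In Section A.3 these bounds are used to show that the normalizing constant is approximately log-convex in time. This turns a bound on its long-run growth rate into a bound for the most recent block, and Theorem 1 follows. Proposition 3 is proved in Section A.4, and the remaining results in Sections A.5–A.7.

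### A.2 Additional notation and conventions

After a linear change of variables we may assume that $\Sigma=I_d$. After multiplication by a smooth cut-off equal to one near $\Theta$, we may assume that $\Phi$ and $\xi$ vanish outside a fixed cube. Let $J$ be the Jacobian matrix of $\Phi$, let $\Gamma(\theta)=\operatorname{Var}\xi(\theta,Y_1)$ and let $W=\|\Phi\|^2/2$.

On $\Theta_\star$ we have $H=J^\top J$ and $V=J^\top\Gamma J$. Since $J(J^\top J)^{-1/2}J^\top=(JJ^\top)^{1/2}$,
$$R=\tfrac14\operatorname{tr}\{(2I_m-\Gamma)(JJ^\top)^{1/2}\}.\tag{4}$$
We use (4) to define $R$ on $\mathbb R^d$. This function is bounded, and it is $\frac12$-Hölder because the matrix square root is. Put $R_\star=\min_{\Theta_\star}R$.

Fix $\delta\in(0,1/4)$ with $2\alpha\delta<1-\alpha$. In case (S) require also that $2\alpha\delta<\min(\varrho_1,\alpha-\varrho_2)$ and $\kappa\nu(1/2-\delta)>1+3\delta$.

A *block* is a triple $(u,n,K)\in\mathbb N^2\times[1,\infty)$ such that, with $h=K/n$:

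* $K^{30}\le h^{-\delta}$ and, in case (S), $K^5\le\log(1/h)$;
* $|h_s/h-1|\le h^\delta$ for $u\le s<u+n$;
* at most $nh^\delta$ of these times $s$ belong to $\mathcal T$.

Statements about blocks are made for $K$ large enough, and the constants $C,c>0$ do not depend on the block. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability at most $C_qK^{-q}$ for every $q$. We set
$$r=K^{-6}\sqrt h,\qquad\epsilon=K^{-1/3},$$
and note that $K^4\sqrt h\le1/K$.

Within a block, write $\xi_s=\xi(\cdot,Y_{u+s})$ and $\ell_s=\Phi^\top\xi_s-W$ for $1\le s\le n$. For an interval $I\subset[1,n]$ of integers, put $T_I=\sum_{s\in I}\xi_s$ and $\ell_I=\sum_{s\in I}\ell_s$.

Let $U_s\sim\widetilde M_{u+s-1}(0,\cdot)$ be independent, and put $X_s=U_1+\dots+U_s$ and $X^*=\max_{s\le n}\|X_s\|$. The symbol $\mathsf E$ denotes expectation over these variables, with the observations held fixed. For $\theta\in\Theta$ define
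$$L=\exp\sum_{s=1}^n\ell_s(\theta+X_s),\qquad Q(\theta,A)=\mathsf E\Big[L\,\mathbb 1_A(\theta+X_n)\prod_{s=1}^n\mathbb 1_\Theta(\theta+X_s)\Big].$$
Then $\tilde\pi_{u+n}\propto\tilde\pi_uQ$.

Finally, with $\phi=\Phi(\theta)$ and $J=J(\theta)$, the *action* of a path $\gamma=(\gamma_s)_{s=0}^n$ with $\gamma_0=0$ is
$$\mathcal S(\gamma)=\frac12\sum_{s=1}^n\big\{h^{-2}\|\gamma_s-\gamma_{s-1}\|^2+\|\phi+J\gamma_s\|^2\big\}.$$
Let $\bar\gamma$ be its unique minimizer, and put $D(\theta)=\mathcal S(\bar\gamma)$ and $\theta^+=\theta+\bar\gamma_n$. Define
$$\Lambda(\theta)=\begin{cases}R(\theta)+D(\theta)/K,&\|\Phi(\theta)\|\le K^4\sqrt h,\\ \infty,&\text{otherwise.}\end{cases}$$

### A.3 Proof of Theorem 1

#### A.3.1 A preliminary result

**Proposition 3.** *Assume the hypotheses of Theorem 1 and fix $\lambda\in\mathbb R$. For any block, w.o.p., the following statements hold for all $\theta\in\Theta$.*

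*(a) $Q(\theta,\Theta)\le e^{-K(\min\{\Lambda(\theta),\lambda\}-\epsilon)}$ and $Q(\theta,\Theta\setminus B_{K^3\sqrt h}(\theta))\le2e^{-K^4}$.*

*(b) If $B_{K^3\sqrt h}(\theta)\subset\Theta$ and $\Lambda(\theta)\le\lambda$, then*
$$Q(\theta,B_{2r}(\theta^+))\ge e^{-K(\Lambda(\theta)+\epsilon)},\qquad\|\theta^+-\theta\|\le CK\sqrt h,\qquad nW(\theta^+)\le D(\theta)+1.$$

*(c) If $B_{K^3\sqrt h}(\theta)\subset\Theta$, $x\in B_{4r}(\theta)$ and $nW(x)\le8K$, then*
$$Q(\theta,B_{2r}(x))\ge e^{-KR(x)-nW(x)-K\epsilon}.$$

#### A.3.2 Proof of the theorem

We may assume that $O$ is the open $2\iota$-neighbourhood of $\Theta_R$, with $\iota$ so small that $O\subset\Theta$. Let $O'$ be the open $\iota$-neighbourhood. Choose $\eta\in(0,1)$ such that $R>\lambda:=R_\star+2\eta$ on $\Theta_\star\setminus O'$.

**Step 1: the blocks.** Fix a large $t$. Going backwards from $u_0=t$, let $n_j=\lceil Ku_{j-1}^\alpha\rceil$ and $u_j=u_{j-1}-n_j$ for $1\le j\le M$, where $K$ and $M$ are as follows.

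* In case (G), $K=t^{\alpha(1-\alpha)\delta/100}$, and $M$ is the first index with $u_M\le t^{(1-\alpha)/2}$. The sum of $h_s$ over each block is asymptotic to $K$, so $MK\asymp t^{1-\alpha}$.
* In case (S), $K=(\log t)^{1/6}$ and $M=\lceil\log t\rceil$. We increase $n_M$ by at most $t^{\varrho_2}$ so that $u_M-1\in\mathcal T$.

On $[u_j,u_{j-1})$ the relative difference between $h_s$ and $K/n_j$ is $O(Ku_j^{\alpha-1}+u_j^{-\alpha})$, plus $O(t^{\varrho_2-\alpha})$ in case (S). In case (S) this interval contains $O(n_jt^{-\varrho_1})$ points of $\mathcal T$. By the choice of $\delta$, each $(u_j,n_j,K)$ is therefore a block. We attach the index $j$ to its objects, and note that $r_{j+1}\le2r_j$.

Put $\rho_j=\max(1,n_1/n_j)$, so that $n_i\le\rho_jn_j$ for $i\le j$. Since $n_j\ge(n_1-1)u_{j-1}/t$, we have $1-1/\rho_j\le(j-1)n_1/t+1/n_1$. Hence
$$\sum_{j=2}^M\frac{1-1/\rho_j}{j-1}\le C.\tag{5}$$

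From now on we work on the event that Proposition 3 holds for all $M$ blocks and that $\sup_\Theta|\log(f_\theta/f_\star)(Y_{u_M})|\le K$. Because $M\le K^C$, the complement of this event has probability $O(K^{-q})$ for every $q$. This probability tends to zero in case (S) and is summable in $t$ in case (G).

Let $R_t=\min\{R(\theta):\theta\in\Theta,\ \|\Phi(\theta)\|\le1/K\}\le R_\star$. By compactness, $R_t\to R_\star$ and, for large $t$,
$$\Lambda_j(\theta)\le\lambda\quad\Longrightarrow\quad\theta\in O'\ \text{ and }\ R(\theta)\ge R_t.\tag{6}$$
Define $b_j$ by $\tilde\pi_{u_j}Q_j(\Theta)=e^{-K(R_t+b_j)}$, and put $\bar b_j=(b_1+\dots+b_j)/j$. Then
$$\tilde\pi_{u_j}Q_j\cdots Q_1(\Theta)=e^{-jK(R_t+\bar b_j)}.$$
By (a) and (6), $b_j\ge-\epsilon$.

**Step 2: the long-run average.** Fix $x\in\Theta_R$. On $\Theta^2$ the density of $\widetilde M_{u_M-1}$ is at least $\exp(-Ct^{\alpha(1-\alpha)})$ in case (G), and at least $ct^{-\alpha\nu}$ in case (S). The density of $\tilde\pi_{u_M}$ on $\Theta$ is at least $e^{-2K}$ times this bound. In both cases, therefore,
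$$-\log\tilde\pi_{u_M}(B_{2r_M}(x))=o(MK).$$
Applying (c) with centre $x$ on every block gives $\bar b_M\le R_\star-R_t+\epsilon+o(1)$. Thus $\bar b_M\le\beta_M$ for a deterministic $\beta_M\ge0$ that tends to zero as $t\to\infty$.

**Step 3: approximate log-convexity.** We claim that
$$b_j\le\eta\ \text{ and }\ \rho_j\le2\quad\Longrightarrow\quad\bar b_j\le\rho_jb_j+6\epsilon.\tag{7}$$
Let $F=\mathbb 1\{\Lambda_j\le\lambda\}\,e^{-K(\Lambda_j-R_t)}$. By (a), $e^{-Kb_j}\le e^{K\epsilon}\{\tilde\pi_{u_j}(F)+e^{-2K\eta}\}$. Since $b_j\le\eta$, this yields
$$\tilde\pi_{u_j}(F)\ge e^{-K(b_j+2\epsilon)}.$$

Take $\theta$ with $\Lambda_j(\theta)\le\lambda$. Apply (b) on block $j$, and then (c) with $x=\theta^+$ on blocks $j-1,\dots,1$. This is allowed because, by (6), all the balls involved lie in $O$, and $n_iW(x)\le\rho_j(D_j(\theta)+1)\le8K$. Using $K|R(x)-R(\theta)|\le1$ and $R(\theta)\ge R_t$, we see that each block contributes a factor of at least
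$$\exp\big[-K\{R_t+\rho_j(\Lambda_j(\theta)-R_t)+2\epsilon\}\big].$$
Integrate with respect to $\tilde\pi_{u_j}$ and use Jensen's inequality:
$$e^{-jK\bar b_j}\ge e^{-2jK\epsilon}\,\tilde\pi_{u_j}(F^{j\rho_j})\ge e^{-2jK\epsilon}\,\tilde\pi_{u_j}(F)^{j\rho_j}.$$
This proves (7).

**Step 4: the most recent block.** For $j=M,\dots,2$ define
$$\beta_{j-1}=\Big\{1+\frac{2(1-1/\rho_j)}{j-1}\Big\}\beta_j+\frac{6\epsilon}{j-1}.$$
By (5), $\max_j\beta_j\le C(\beta_M+\epsilon\log M)\to0$. We may therefore assume that every $\beta_j\le\eta/2$.

We show that $\bar b_j\le\beta_j$ by downward induction, using $(j-1)\bar b_{j-1}=j\bar b_j-b_j$. There are three cases.

* If $b_j>\eta$, the right-hand side is at most $(j-1)\beta_j$.
* If $\rho_j>2$, it is at most $j\beta_j+\epsilon$.
* Otherwise it is at most $(j-1/\rho_j)\beta_j+6\epsilon$, by (7).

Each of these bounds is at most $(j-1)\beta_{j-1}$. Hence $b_1\le\eta/2$.

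By (a) and (6), $Q_1(\theta,\Theta\setminus O)$ is at most $2e^{-K^4}$ for $\theta\in O'$, and at most $e^{-K(\lambda-\epsilon)}$ for $\theta\notin O'$. Consequently,
$$\tilde\pi_t(\Theta\setminus O)\le e^{-K(\lambda-\epsilon-R_t-b_1)}\le e^{-\eta K}.$$
Both assertions follow, the first by the Borel–Cantelli lemma. ∎

### A.4 Proof of Proposition 3

#### A.4.1 Preliminary results

**Gaussian notation.** Let $\Omega=h^2(\min(s,s'))_{s,s'\le n}$, so that $\operatorname{tr}\Omega\le K^2$. Let $\mathbf 1\in\mathbb R^n$ be the vector of ones, let $\mathbf e_n$ be the last basis vector, and let $\bar\sigma=1+\sup\|J\|$.

The matrix $h^2\Omega^{-1}$ is tridiagonal, with diagonal $(2,\dots,2,1)$, off-diagonal entries $-1$ and determinant one. If $2\sinh(\omega/2)=h\sigma$, the three-term recursion for tridiagonal determinants gives
$$\det(I+\sigma^2\Omega)=\frac{\cosh\{(n+\frac12)\omega\}}{\cosh(\omega/2)}.$$
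Applying $\frac\sigma2\partial_\sigma$ to the logarithm gives
$$\operatorname{tr}\{I-(I+\sigma^2\Omega)^{-1}\}=\tanh\tfrac\omega2\,\big[(n+\tfrac12)\tanh\{(n+\tfrac12)\omega\}-\tfrac12\tanh\tfrac\omega2\big].$$
Since $x(1-\tanh x)$ is bounded on $[0,\infty)$, we obtain, uniformly in $\sigma\in[0,\bar\sigma]$,
$$\log\det(I+\sigma^2\Omega)=K\sigma+O(1),\qquad\operatorname{tr}\{I-(I+\sigma^2\Omega)^{-1}\}=K\sigma/2+O(1).\tag{8}$$

For each $\theta$ put
$$\Omega_\theta=\Omega\otimes JJ^\top,\qquad P_\theta=I-(I+\Omega_\theta)^{-1},\qquad\zeta_\theta=(\xi_s(\theta))_{s\le n}\in\mathbb R^{nm}.$$

**Lemma 1.** *The following hold w.o.p.*

* **(E1)** *$\|T_I\|_{C^2}\le K^{1/10}\sqrt n$ for all intervals $I$.*
* **(E2)** *$|\zeta_\theta^\top P_\theta\zeta_\theta-\mathbb E(\zeta_\theta^\top P_\theta\zeta_\theta)|\le K^{3/5}$ for all $\theta$.*
* **(E3)** *$\|\sum_sw_s\xi_s(\theta)\|\le K^{1/10}\|w\|$ for all $\theta$ and all $w=(I+\sigma^2\Omega)^{-1}z$ with $\sigma\in[0,\bar\sigma]$ and $z\in\{\mathbf 1,\Omega\mathbf e_n\}$.*

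*Proof.* Let $F$ be a $C^1$ random field on a fixed box in $\mathbb R^k$, and let $q>k$ and $l\in(0,1]$. Suppose that $\|F(x)\|_{L^q}\le a$ and $\|\nabla F(x)\|_{L^q}\le a/l$ for all $x$. Morrey's inequality on sub-boxes with sides of order $l$ gives
$$\big\|\sup|F|\big\|_{L^q}\le C_q\,a\,l^{-k/q}.\tag{9}$$

By the Marcinkiewicz–Zygmund inequality and (9) with $l=1$,
$$\mathbb E\|T_I\|_{C^2}^q\le C_q|I|^{q/2}.\tag{10}$$
Doob's inequality for the submartingale $\|T_{[1,s]}\|_{C^2}$ now gives (E1).

Consider a centred quadratic form, with matrix $A$, in independent centred vectors of fixed dimension with bounded moments. Its $L^q$ norm is at most $C_q\|A\|_F$, as one sees by applying Burkholder's inequality once to the diagonal part and twice to the rest. We use this for the vectors $(\xi_s(\theta),\nabla\xi_s(\theta))$. By (8), $\|P_\theta\|_F^2\le\operatorname{tr}P_\theta\le CK$. Moreover $\|\partial P_\theta\|_F\le\|\partial\Omega_\theta\|_F\le CK^2$ for each partial derivative. Thus (9) applies with $a=C_q\sqrt K$ and $l=K^{-2}$, and Markov's inequality gives (E2).

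Finally, $\|\partial_\sigma w\|\le CK^2\|w\|$. Hence (9) applies to $(\sigma,\theta)\mapsto\sum_sw_s\xi_s(\theta)/\|w\|$ with $a=C_q$ and $l=K^{-2}$, which gives (E3). ∎

**Truncation.** Call a Student increment *large* if $\|U_s\|>h^{1/2+\delta}$. Each is large with probability at most $p=Ch^{\nu(1/2-\delta)}$, and $np\le np^\kappa\le h^{2\delta}$.

Let $\mathsf P^0$ and $\mathsf E^0$ refer to the law conditioned on there being no large increment, and define $Q^0$ as $Q$ but with $\mathsf E^0$. Let $Q^1$ be the contribution to $Q$ of the paths that have a large increment. Then
$$\tfrac12Q^0\le Q\le Q^0+Q^1.\tag{11}$$
In case (G) we have $Q=Q^0$ and $Q^1=0$.

Under $\mathsf P^0$ the increments are independent and symmetric. For $\|v\|\le h^{-1/2-\delta}$ and $0\le b\le1/h$,
$$\mathsf E^0\exp(v^\top U_s+b\|U_s\|^2)\le\exp\{Ch^2(\|v\|^2+b)\}.\tag{12}$$
For a Gaussian increment this is a direct calculation. For a truncated Student increment the exponent is bounded by $2$, so (12) follows from $e^x\le1+x+Cx^2$ and $\mathsf E^0\|U_s\|^2\le Ch^2$. The last bound holds because $\nu>2$.

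Now let $0\le a\le h^{-1/2-\delta}/\sqrt d$, and let $v_s$ be predictable with $\|v_s\|\le a$. Iterating (12), and using Doob's inequality coordinatewise, gives
$$\mathsf E^0\exp\sum_s(v_s^\top U_s+b\|U_s\|^2)\le e^{CKh(a^2+b)},\qquad\mathsf E^0e^{aX^*}\le Ce^{CKha^2}.\tag{13}$$
Call an event *negligible* if its $\mathsf P^0$-probability is at most $e^{-cK^5}$. Taking $a=cK^2/\sqrt h$ shows that $\{X^*>K^3\sqrt h\}$ is negligible.

We also use summation by parts. For functions $g_s$, points $\theta_s$ and $G_s=\sum_{j=s}^kg_j$,
$$\sum_{s=i}^kg_s(\theta_s)=G_i(\theta_i)+\sum_{s=i+1}^k\{G_s(\theta_s)-G_s(\theta_{s-1})\}.\tag{14}$$

**Lemma 2.** *Assume (E1). Let $I=[i,k]$ and $x\in\mathbb R^d$, and put $\theta_s=x+X_s-X_i$ for $s\in I$. Let $\theta^\circ$ be a point of this path at which $W$ is smallest. Then*
$$\sum_{s\in I}\ell_s(\theta_s)\le\ell_I(\theta^\circ)+\mathcal E,\qquad\text{where }\ \mathsf E^0e^{2\mathcal E}\le e^{K^3}.$$

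*Proof.* Apply (14) with $g_s=\Phi^\top\xi_s$. By (E1), the first and second derivatives of $G_s$ are bounded by $\mathsf B=CK^{3/5}h^{-1/2}$. Since $\sum_IW(\theta_s)\ge|I|W(\theta^\circ)$, the inequality holds with
$$\mathcal E=2\mathsf BX^*+\sum_{s=i+1}^k\{\nabla G_s(\theta_{s-1})^\top U_s+\mathsf B\|U_s\|^2\}.$$
The Cauchy–Schwarz inequality and (13) give $\mathsf E^0e^{2\mathcal E}\le C\exp(CK^{11/5})\leq e^{K^3}$. ∎

Under (E1) we also have
$$\ell_{[1,n]}(x)\le K^{1/5}-nW(x)/2\quad\text{for all }x.\tag{15}$$
Applying Lemma 2 conditionally on $U_1$ therefore gives $\mathsf E^0L^2\le e^{2K^3}$. By the Cauchy–Schwarz inequality,
$$\mathsf E^0(L\mathbb 1_N)\le e^{-K^4}\quad\text{for every negligible event }N.\tag{16}$$

**Lemma 3.** *In case (S), $\sup_{\theta\in\Theta}Q^1(\theta,\Theta)\le e^{-K^4}$ w.o.p.*

*Proof.* Let $\Xi=h^{-\delta/(6m+4d)}$. By (10) and a union bound, w.o.p. we have (E1) and $\|T_I\|_{C^1}\le\Xi|I|^{1/2}$ for all $I$. We work on this event.

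With $\psi=|I|^{1/2}\Phi(\theta)$,
$$\ell_I(\theta)=\psi^\top|I|^{-1/2}T_I(\theta)-\|\psi\|^2/2.$$
This expression is zero on $\Theta_\star$ and negative when $\|\psi\|>2\Xi$. On $\{\|\psi\|\le2\Xi\}$ it is $C\Xi^2$-Lipschitz in the pair $(\psi,\theta)$. Cover the range of these pairs by cubes of side $c\,\Xi^{-2}$, and keep one $\theta\in\Theta$ for each cube that is met. We obtain a deterministic set $\mathcal N_I\subset\Theta$ with at most $C\Xi^{3m+2d}=Ch^{-\delta/2}$ points such that
$$\exp\big(\kappa\sup\nolimits_\Theta\ell_I\big)\le Z_I:=e\sum_{\theta\in\mathcal N_I}e^{\kappa\ell_I(\theta)}.$$
By Assumption 3 and $K^5\le\log(1/h)$, we have $\mathbb E(e^{K^3}Z_I)\le h^{-2\delta/3}$. The variables $Z_I$ attached to disjoint intervals are independent.

Condition on the set $\{s_1<\dots<s_k\}$ of times of the large increments. Each such set has probability at most $p^k$. Cutting $[1,n]$ just before each $s_i$ produces at most $k+1$ intervals. Apply Lemma 2 to each of them, conditionally on its first position, noting that $\theta^\circ\in\Theta$ on the paths that contribute to $Q$. By subadditivity of $x\mapsto x^\kappa$,
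$$\sup_\theta Q^1(\theta,\Theta)^\kappa\le\sum_{k\ge1}p^{\kappa k}\sum_{s_1<\dots<s_k}\ \prod_Ie^{K^3}Z_I.$$
The expectation of the right-hand side is at most $\sum_{k\ge1}h^{2\delta k}h^{-2\delta(k+1)/3}\le2h^{2\delta/3}$. Markov's inequality and $h\le e^{-K^5}$ complete the proof. ∎

**Linearization.** Put $\hat U_s=(h/h_{u+s-1})U_s$ at Gaussian times, and let $\hat U_s$ be an independent $\mathcal N_d(0,h^2I_d)$ variable at Student times. Then $\hat X_s=\hat U_1+\dots+\hat U_s$ is a homogeneous Gaussian random walk. Define
$$\hat L=\exp\sum_{s=1}^n\Big\{(\phi+J\hat X_s)^\top\xi_s(\theta)-\tfrac12\|\phi+J\hat X_s\|^2\Big\}.$$
The proofs of Lemma 2 and (15) remain valid with $\Phi$ affine and $\xi_s$ constant. Hence (16) also holds for $\hat L$.

**Lemma 4.** *Assume (E1) and $\|\phi\|\le K^4\sqrt h$. Outside a negligible event,*
$$X^*\le K^3\sqrt h,\qquad\max_s\|X_s-\hat X_s\|\le r,\qquad|\log L-\log\hat L|\le1.$$

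*Proof.* The first inequality has already been shown. Let $v_s$ be deterministic with $\|v_s\|\le K^{12}h^{-1/2}$. The definition of a block and (12) give
$$\mathsf E^0\exp\sum_sv_s^\top(U_s-\hat U_s)\le\exp(CK^{25}h^\delta)\le2.\tag{17}$$
Doob's inequality then gives $\mathsf P^0(\max_s\|X_s-\hat X_s\|>r)\le4d\,e^{-K^6/\sqrt d}$.

For the last inequality write $\log L-\log\hat L=A_1+A_2+A_3$, with terms defined as follows.

The first term is
$$A_1=\sum_s\xi_s(\theta)^\top J(X_s-\hat X_s)=\sum_sT_{[s,n]}(\theta)^\top J(U_s-\hat U_s).$$
By (17) with $v_s=\pm K^5J^\top T_{[s,n]}(\theta)$, the event $\{|A_1|>1/3\}$ is negligible.

The second term is $A_2=\sum_sg_s(X_s)$, where
$$g_s(x)=\Phi(\theta+x)^\top\xi_s(\theta+x)-(\phi+Jx)^\top\xi_s(\theta).$$
The sums $G_s=\sum_{j\ge s}g_j$ satisfy $G_s(0)=0$, $\|\nabla G_s(0)\|\le\mathsf B\|\phi\|$ and $\|\nabla^2G_s\|\le\mathsf B$. Hence $\|\nabla G_s\|\le K^5$ on $B_{K^3\sqrt h}(0)$. By (14),
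$$\Big|A_2-\sum_s\nabla G_s(X_{s-1})^\top U_s\Big|\le\mathsf B\sum_s\|U_s\|^2.$$
Apply (13) with $v_s=\pm K^5\nabla G_s(X_{s-1})\mathbb 1\{\|X_{s-1}\|\le K^3\sqrt h\}$ and $b=K^5\mathsf B$. The resulting bound is at most $2$, so $\{|A_2|>1/3\}$ is negligible.

The third term is $A_3=\frac12\sum_s\{\|\phi+J\hat X_s\|^2-\|\Phi(\theta+X_s)\|^2\}$. When the first two inequalities of the lemma hold,
$$|A_3|\le CnK^4\sqrt h\,(K^6h+r)=C(K^{11}\sqrt h+K^{-1})\le1/3.\qquad∎$$

**Lemma 5.** *Assume (E2) and (E3). For every $\theta\in\Theta$ and every path $\gamma$,*
$$|\log\mathsf E\hat L+KR(\theta)+D(\theta)|\le CK^{1/10}\sqrt{K+D(\theta)},\tag{18}$$
$$\log\mathsf E\big[\hat L\,\mathbb 1\{\|\hat X_n-\gamma_n\|\le r\}\big]\ge-KR(\theta)-\mathcal S(\gamma)-CK^{1/10}\sqrt{K+\mathcal S(\gamma)}.\tag{19}$$

*Proof.* The vector $(\phi+J\hat X_s)_{s\le n}$ is Gaussian, with mean $\boldsymbol\phi=\mathbf 1\otimes\phi$ and covariance $\Omega_\theta$. Completing the square gives $D(\theta)=\frac12\boldsymbol\phi^\top(I+\Omega_\theta)^{-1}\boldsymbol\phi$ and
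$$\log\mathsf E\hat L=-\tfrac12\log\det(I+\Omega_\theta)+\tfrac12\zeta_\theta^\top P_\theta\zeta_\theta+\zeta_\theta^\top(I+\Omega_\theta)^{-1}\boldsymbol\phi-D(\theta).$$

Let $(e_i)$ be an orthonormal eigenbasis of $JJ^\top$, with eigenvalues $\sigma_i^2$. By (8), the first term is $-\frac K2\sum_i\sigma_i+O(1)$, and the second has expectation $\frac K4\sum_i\sigma_i\,e_i^\top\Gamma e_i+O(1)$. By (4) and (E2), the sum of these two terms is $-KR(\theta)+O(K^{3/5})$.

For the third term put $w_i=(I+\sigma_i^2\Omega)^{-1}\mathbf 1$, so that $\|w_i\|^2\le\mathbf 1^\top w_i$. By (E3), its absolute value is at most
$$K^{1/10}\sum_i|e_i^\top\phi|\,\|w_i\|\le K^{1/10}\sqrt{2mD(\theta)}.$$
This proves (18).

Under the probability measure tilted by $\hat L$, the path $\hat X$ has density proportional to $\exp\{-\mathcal S(x)+\sum_s\xi_s(\theta)^\top Jx_s\}$. Hence $\hat X_n\sim\mathcal N_d(\bar\gamma_n+y,S)$ for some $y$ and $S$.

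To compute them, let $(v_i)$ be an orthonormal eigenbasis of $J^\top J$, with eigenvalues again denoted by $\sigma_i^2$, and put $\Omega_i=(I+\sigma_i^2\Omega)^{-1}\Omega$. In this basis $S$ is diagonal, and
$$S_{ii}=(\Omega_i)_{nn}\le Kh,\qquad y_i=\sum_s(\Omega_i)_{ns}\,(Jv_i)^\top\xi_s(\theta).$$
By (E3) and $\sigma_i^2\Omega_i^2\preceq\Omega_i$, we have $|y_i|\le K^{1/10}S_{ii}^{1/2}$. Minimizing the action over paths with a given endpoint also shows that
$$\tfrac12\|S^{-1/2}(\gamma_n-\bar\gamma_n)\|^2\le\mathcal S(\gamma)-D(\theta).$$

By the symmetry of the ball and Jensen's inequality, for every $z$,
$$\mathcal N_d(0,S)\{B_r(z)\}\ge e^{-\|S^{-1/2}z\|^2/2}\,\mathcal N_d(0,S)\{B_r(0)\}\ge cK^{-7d}e^{-\|S^{-1/2}z\|^2/2}.$$
Taking $z=\gamma_n-\bar\gamma_n-y$ and using (18) gives (19). ∎

#### A.4.2 Proof of the proposition

We work on the events of Lemmas 1 and 3.

*Proof of (a).* The second bound follows from (11), (16) and Lemma 3.

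For the first bound, suppose first that $\|\phi\|>K^4\sqrt h$. On $\{X^*\le K^3\sqrt h\}$ we then have $nW(\theta^\circ)\ge K^9/8$. Lemma 2, (15) and (16) give $Q(\theta,\Theta)\le3e^{-K^4}$, which suffices.

If $\|\phi\|\le K^4\sqrt h$, Lemma 4 gives $Q(\theta,\Theta)\le e\,\mathsf E\hat L+2e^{-K^4}$. Since $R$ is bounded, (18) gives
$$\log\mathsf E\hat L\le-K\Lambda+CK^{3/5}\{1+(\Lambda-\lambda)_+\}\le-K\min(\Lambda,\lambda)+CK^{3/5}.$$
As $K\epsilon=K^{2/3}$, this proves (a).

For (b) and (c), suppose that $B_{K^3\sqrt h}(\theta)\subset\Theta$, $\|\phi\|\le K^4\sqrt h$ and $\mathcal S(\gamma)\le CK$. By (11), Lemma 4, (16) for $\hat L$, and (19),
$$Q(\theta,B_{2r}(\theta+\gamma_n))\ge\frac{\mathsf E[\hat L\,\mathbb 1\{\|\hat X_n-\gamma_n\|\le r\}]-e^{-K^4}}{2e}\ge e^{-KR(\theta)-\mathcal S(\gamma)-CK^{3/5}}.\tag{20}$$

*Proof of (b).* Here $D(\theta)\le CK$, so (20) with $\gamma=\bar\gamma$ gives the first claim. The second follows from $\|\bar\gamma_n\|^2\le2nh^2D(\theta)$.

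For the third, stop $\bar\gamma$ at a time $s\in[1,n]$ at which $\|\phi+J\bar\gamma_s\|$ is smallest. This does not increase the action, so by uniqueness the stopped path is $\bar\gamma$ itself. Hence $\frac n2\|\phi+J\bar\gamma_n\|^2\le D(\theta)$. Since $\|\Phi(\theta^+)-\phi-J\bar\gamma_n\|\le CK^2h$, we obtain
$$nW(\theta^+)\le D(\theta)+CK^3\sqrt h\le D(\theta)+1.$$

*Proof of (c).* Here $\|\phi\|\le C\sqrt h$. The path $\gamma_s=(s/n)(x-\theta)$ satisfies
$$\mathcal S(\gamma)\le\frac{8r^2}{Kh}+\frac n2\big(\|\Phi(x)\|+Cr\big)^2\le nW(x)+1.$$
Moreover $K|R(\theta)-R(x)|\le1$, so (20) gives (c). ∎

### A.5 Proof of Proposition 1

Let $f_\star$ be the common value of $f_\theta$ on $\Theta_\star$, and put $\ell=\log(f_\theta/f_\star)$ and $W=-\mathbb E\ell$. We first obtain (2) near each $\theta_0\in\Theta$.

If $\theta_0\notin\Theta_\star$, take $\Phi=\sqrt{2W}$ and $\xi=(\ell+W)/\Phi$.

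If $\theta_0\in\Theta_\star$, let $x(\theta)$ be $\Psi(\theta)-\psi_\star$ in the first situation, and the normal coordinates to $\Theta_\star$ in the second. Taylor's formula with integral remainder gives $\ell=x^\top a(\theta,y)$ and $W=\frac12x^\top N(\theta)x$, where $a$ and $N$ are smooth and $N(\theta_0)$ is positive definite. Take $\Phi=N^{1/2}x$ and $\xi=N^{-1/2}(a-\mathbb Ea)$.

Cover $\Theta$ by finitely many such neighbourhoods, with pairs $(\Phi_i,\xi_i)$. Choose smooth functions $\chi_i$, compactly supported in them, such that $\sum_i\chi_i^2=1$ on $\Theta$. The concatenations $\Phi=(\chi_i\Phi_i)_i$ and $\xi=(\chi_i\xi_i)_i$ satisfy Assumption 1. ∎

### A.6 Proof of Proposition 2

Here $\xi_s$, $\ell_s$ and $T_I$ are indexed by absolute time. Fix $a\in(1/2,\alpha-1/2)$. By (10) and the Borel–Cantelli lemma, there is an almost surely finite $\Xi\geq1$ such that $\|T_{[1,s]}\|_{C^2}\le\Xi s^a$ for all $s$. Let $s_0\ge2$ be large, depending on $\Xi$ but not on $t$, and let $t\ge2s_0$.

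The density of $\tilde\pi_{s_0}$ on $\Theta$ lies between two positive random constants. Let $\check X_s=\sum_{j=s}^{t-1}U_j$, with independent $U_j\sim\mathcal N_d(0,h_j^2I_d)$. Reversing time, we see that an unnormalized density of $\tilde\pi_t$ equals, up to these constants,
$$p_t(\theta)=\mathsf E\Big[\prod_{s=s_0}^t\mathbb 1_\Theta(\theta+\check X_s)\ \exp\sum_{s=s_0+1}^t\ell_s(\theta+\check X_s)\Big].$$

Put $G_s=\Phi^\top T_{[s_0+1,s]}$. By (14) in reverse time, $\sum_{s>s_0}(\Phi^\top\xi_s)(\theta+\check X_s)=G_t(\theta)+N_1$, where
$$N_1=\sum_{s_0<s<t}\{G_s(\theta+\check X_s)-G_s(\theta+\check X_{s+1})\}.$$
Since $\|G_s\|_{C^2}\le C\Xi s^a$, Gaussian integration gives, for $s_0$ large,
$$\mathsf Ee^{\pm2N_1}\le\exp\Big(C\Xi^2\sum_{s>s_0}s^{2a-2\alpha}\Big)\le2.$$

Next, $N_2=\sum_{s=s_0}^t\|\check X_s\|^2$ is a non-negative Gaussian quadratic form with mean at most $Cs_0^{2-2\alpha}$. For any fixed $C'$, we therefore have $\mathsf Ee^{C'N_2}\le2$ once $s_0$ is large. We also have
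$$\tfrac12W(\theta)-C\|x\|^2\le W(\theta+x)\le2W(\theta)+C\|x\|^2.$$
Finally, (10) gives $|G_t(\theta)|\le\Xi_t\sqrt{tW(\theta)}$ for all $\theta$, with $\Xi_t$ bounded in probability.

The Cauchy–Schwarz inequality now yields
$$p_t(\theta)\le2\exp\{C\Xi_t^2-tW(\theta)/8\},\qquad\theta\in\Theta.$$
For a lower bound let $2\iota=\operatorname{dist}(\Theta_\star,\Theta^c)$. For $s_0$ large, the event $\{N_1\ge-2,\ N_2\le\iota^2\}$ has probability at least $1/2$. Hence
$$p_t(\theta)\ge c\exp\{-C\Xi_t^2-3tW(\theta)\}\qquad\text{whenever }\operatorname{dist}(\theta,\Theta_\star)<\iota.$$

In the present situation $W\asymp\operatorname{dist}(\cdot,\Theta_\star)^2$ on $\Theta$. For each $b>0$, the integral of $e^{-btW}$ over $\Theta$, or over any open subset of $\Theta$ that meets $\Theta_\star$, is therefore of exact order $t^{-k/2}$. The result follows from the two bounds on $p_t$. ∎

### A.7 Proof of Corollary 2

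We have $\mathsf J_\theta\mathsf J_\theta^\top=\sum_j(u_j^2+v_j^2)a_ja_j^\top$. Thus $\|\mathsf J_\theta\|_*\ge\|\mathsf J_\theta\|_F\ge c\|\theta\|$. The minimizers of $\|\mathsf J_\theta\|_*$ under the constraint $A(u\odot v)=A\beta_0$ therefore form a non-empty compact set, which lies in the interior of a large ball.

The map $N\mapsto\operatorname{tr}N^{1/2}$ is strictly increasing and strictly concave on positive semidefinite matrices. Moreover $u_j^2+v_j^2\ge2|u_jv_j|$, with equality only if $|u_j|=|v_j|$. The description of $\Theta_R$ follows.

Let $\beta\in\mathcal B$, and suppose that the columns in its support are linearly dependent. Take a minimal dependent subset $\mathcal I$ and a relation $\sum_{j\in\mathcal I}c_ja_j=0$ with all $c_j\ne0$. By non-collinearity, $|\mathcal I|\ge3$.

For small $|s|$, replacing $\beta_j$ by $\beta_j+sc_j$ for $j\in\mathcal I$ preserves the constraint. It adds $sN$ to the matrix in (3), where
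$$N=\sum_{j\in\mathcal I}\operatorname{sign}(\beta_j)\,c_j\,a_ja_j^\top.$$
By minimality of $\mathcal I$, deleting one term from this sum leaves a matrix of rank $|\mathcal I|-1\ge2$, so $N\ne0$. Strict concavity then contradicts the optimality of $\beta$.

Hence the columns in the support of $\beta$ are linearly independent. There are at most $\operatorname{rank}A$ of them, and $\beta$ is determined by its support, so $\mathcal B$ is finite. ∎
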